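\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Cperm}{\mathbb{C}_{\mathrm{Perm}}}
\newcommand{\Cplus}{\mathbb{C}^{+}_{\mathrm{Perm}}}
\newcommand{\Cds}{\mathbb{C}_{\mathrm{DS}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\xls}{\widehat{x}_{\mathrm{LS}}}
\newcommand{\Qls}{\widehat{Q}_{\mathrm{LS}}}
\newcommand{\Vhat}{\widehat{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

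\title{\bf Optimal Estimation in the Permutation-based Model\\ for Crowd Labeling: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Balakrishnan and Wainwright determined, up to logarithmic factors, the minimax rate for recovering labels under a permutation-based model of crowdsourcing. We give a short and self-contained proof of their theorem. An explicit summation identity lets us round any matrix with monotone rows and columns, at random and without bias, to a small finite set. One union bound over that set then controls the least squares estimator. The proof needs no chaining, no covering number theorem and no concentration inequality for suprema. It also replaces the squared logarithm in the upper bound by a single logarithm, which is optimal at the confidence level of the theorem. The lower bound follows from a direct coupling.
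\end{abstract}

\section{Introduction}

Labels collected from a crowd are noisy, and the amount of noise depends on both the worker and the question. The classical model of Dawid and Skene~\cite{DS79} accounts only for the worker. Shah, Balakrishnan and Wainwright~\cite{SBW} proposed a much larger model, which assumes only that workers can be ordered by ability and questions by difficulty, with both orderings unknown. Their main theorem~\cite[Theorem~1]{SBW} shows that this generality costs little. Suppose that there are $n$ workers and $d \geq n$ questions, and that each worker sees each question with probability $p$. Then least squares has difficulty-weighted error $O(\log^2 d/(np))$, while every estimator has worst-case error $\Omega(1/(np))$ already under the Dawid-Skene model.

The existing proof of the upper bound draws on a good deal of empirical process theory. It localizes the error over a star-shaped set, applies Dudley's entropy integral together with a metric entropy theorem for bivariate monotone functions, and invokes the Klein--Rio concentration inequality. The lower bound uses the Gilbert--Varshamov and Fano inequalities. This paper proves the theorem without any of these tools. Our contributions are the following.
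\begin{itemize}
\item We derive the upper bound from one algebraic identity, one variance computation and one Chernoff bound. The most advanced outside fact that we use is Hoeffding's lemma for a single bounded random variable.
\item The argument yields the sharper rate $O(\log d/(np))$, with explicit constants, at the same confidence level as in~\cite{SBW}.
\item We prove the lower bound by a coupling, which also shows that the remaining logarithm is necessary at this confidence level.
\end{itemize}

Section~\ref{SecModel} recalls the model and reviews earlier work. Section~\ref{SecResults} states the results and Section~\ref{SecProofs} proves them. Section~\ref{SecDiscussion} lists two open questions.

\section{Background and model formulation}
\label{SecModel}

The setting is that of~\cite{SBW}, whose sampling probability $p_{\mathrm{obs}}$ we abbreviate to $p$. We write $\ip{\cdot}{\cdot}$ for the entrywise inner product of matrices, $\fro{\cdot}$ for the associated norm, and $1$ for an all-ones vector. Logarithms are natural.

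\subsection{Observation model}

The true labels form a vector $x^* \in \{-1,1\}^d$. When asked question $j$, worker $i$ is correct with probability $Q^*_{ij}$. The data is an $n \times d$ matrix $Y$ with independent entries
\[
Y_{ij} = \begin{cases}
x^*_j & \text{with probability } p\,Q^*_{ij},\\
-x^*_j & \text{with probability } p\,(1-Q^*_{ij}),\\
0 & \text{with probability } 1-p.
\end{cases}
\]
Call a matrix \emph{monotone} if each of its rows and columns is non-increasing. The permutation-based class $\Cperm$ consists of the matrices in $[0,1]^{n\times d}$ that become monotone after some permutation of the rows and of the columns. The Dawid-Skene class $\Cds \subseteq \Cperm$ consists of the matrices $q1^T$ with $q \in [0,1]^n$. The theorem is stated in the regime
\begin{align}
& Q_{ij} \geq \tfrac12 \quad \text{for all } i \in [n],\ j \in [d], \tag{R1}\label{R1}\\
& p \geq 1/n \quad \text{and} \quad d \geq n. \tag{R2}\label{R2}
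\end{align}
We write $\Cplus$ for the set of $Q \in \Cperm$ that satisfy~\eqref{R1}, and assume~\eqref{R2} throughout.

\subsection{Evaluating estimators}

An estimate $\widehat{x} \in \{-1,1\}^d$ is scored by the $Q^*$-loss, which charges more for mistakes on easier questions:
\begin{equation}
\label{EqnLoss}
\Loss_{Q^*}(\widehat{x},x^*) := \frac{1}{nd} \sum_{j:\ \widehat{x}_j \neq x^*_j} \ \sum_{i=1}^n (2Q^*_{ij}-1)^2 .
\end{equation}

\subsection{Related work}

The upper bound in~\cite{SBW} adapts the analysis of stochastically transitive matrices by Shah, Balakrishnan, Guntuboyina and Wainwright~\cite{SBGW}. It rests on the entropy estimates of Gao and Wellner~\cite{GW07} and the inequality of Klein and Rio~\cite{KR05}. Entropy estimates also underlie the analyses of least squares for monotone matrices with known orderings~\cite{CGS18}, for permuted rectangular matrices~\cite{MPW20} and for permuted tensors~\cite{PS22}. We know of no earlier proof of the theorem that avoids them.

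Our proof combines two existing ideas. The first is Maurey's empirical method~\cite{Pis81}, which replaces a convex combination by an average of random draws. Its use for least squares over a convex hull is well established; see Lecu\'e~\cite{Lec13}, who credits earlier uses to Nemirovski and Tsybakov, and Huang, Cheang and Barron~\cite{HCB08}. In particular, the step of proving an inequality on a finite set and then averaging it over an unbiased rounding of the estimator appears in~\cite{Lec13}.

The second idea is that a function on a planar grid can be rebuilt from its increments using vectors of logarithmic squared norm. H\"utter and Rigollet~\cite[Proposition~4]{HR16} proved this by a spectral analysis of the grid Laplacian. They applied it to total variation denoising, including that of monotone matrices with known orderings. We replace the spectral analysis by a closed formula. Its weights are those of the P\'olya urn flow, a known device for bounding effective resistance in lattices~\cite{LP10}. What we add is the combination of this flow with Maurey's method, and a way to handle sparse observations although the rounded matrices can have large entries.

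Finally, the hard instance in our lower bound is essentially that of~\cite{SBW}. We analyze it in the manner of the spammer--hammer argument of Karger, Oh and Shah~\cite{KOS14}.

\section{Main results}
\label{SecResults}

\subsection{Minimax risk under the permutation-based model}

Since $\E[Y] = p\,(2Q^*-11^T)\diag(x^*)$, it is natural to consider the least squares estimator
\begin{equation}
\label{EqnLS}
(\xls,\Qls) \in \argmin_{x \in \{-1,1\}^d,\ Q \in \Cplus} \fro{p^{-1}Y - (2Q-11^T)\diag(x)}^2 .
\end{equation}
The feasible set is compact, so a minimizer exists. Our bounds hold for every minimizer.

\begin{theorem}
\label{ThmMain}
(a) Let $x^* \in \{-1,1\}^d$, $Q^* \in \Cplus$ and $t \geq 0$. With probability at least $1-e^{-t}$,
\begin{equation}
\label{EqnUpper}
\Loss_{Q^*}(\xls,x^*) \leq \frac{193\log(ed) + 32\,t/d}{np}.
\end{equation}
In particular, the loss is at most $257\log(ed)/(np)$ with probability at least $1-e^{-d\log(dn)}$.

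\noindent (b) There is a matrix $\widetilde{Q} \in \Cds \cap \Cplus$ such that, when $Q^* = \widetilde{Q}$, every estimator $\widehat{x}$ satisfies
\begin{equation}
\label{EqnLower}
\max_{x^* \in \{-1,1\}^d} \E\big[\Loss_{\widetilde{Q}}(\widehat{x},x^*)\big] \geq \frac{1}{32\,np},
\end{equation}
even if it is given $\widetilde{Q}$.
\end{theorem}

The two parts are proved in Sections~\ref{SecUpper} and~\ref{SecLower}. Theorem~1 of~\cite{SBW} asserts an upper bound $c_U \log^2 d/(np)$ with probability at least $1-e^{-c_H d\log(dn)}$, and a lower bound $c_L/(np)$, for universal constants. Since $\log(ed) \leq 4\log^2 d$ for $d \geq 2$, it follows from Theorem~\ref{ThmMain} with $c_U = 1028$, $c_H = 1$ and $c_L = 1/32$. (For $d=1$ its upper bound is vacuous.)

\begin{remark}
The program in~\cite{SBW} is displayed over $\Cperm$, with~\eqref{R1} as a standing assumption that the proof there applies to both the true and the fitted matrix. We have written this constraint into~\eqref{EqnLS}, because the statement fails without it. Indeed, if $p=1$ and $Q^*=11^T$, then every $x$ fits the data exactly when paired with a suitable $Q \in \Cperm$ whose columns are all-ones or all-zeros.
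\end{remark}

The same proof bounds the error in the probability matrix, sharpening~\cite[Corollary~1(a)]{SBW}.

\begin{corollary}
\label{CorMatrix}
In the setting of Theorem~\ref{ThmMain}(a), with probability at least $1-e^{-t}$, the quantity $\frac{4}{nd}\fro{\Qls-Q^*}^2$ is at most the right-hand side of~\eqref{EqnUpper}.
\end{corollary}

\noindent The proof is in Section~\ref{SecCor}.

\subsection{Sharpness at high confidence}

Part (a) of Theorem~\ref{ThmMain} bounds a tail probability and part (b) an expectation. When both are stated as tail bounds at the confidence level of~\cite{SBW}, the logarithmic gap between them closes.

\begin{proposition}
\label{PropSharp}
For each $t \geq 2d$, there is a matrix $\widetilde{Q} \in \Cds \cap \Cplus$ such that, when $Q^* = \widetilde{Q}$, every estimator $\widehat{x}$ satisfies
\[
\max_{x^* \in \{-1,1\}^d} \Prob\Big( \Loss_{\widetilde{Q}}(\widehat{x},x^*) \geq \frac{1}{16}\min\Big\{1,\frac{t}{ndp}\Big\} \Big) > e^{-t}.
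\]
\end{proposition}

\noindent The proof is in Section~\ref{SecSharp}. Take $t = d\log(dn)$ with $dn \geq 8$, and note that the loss never exceeds $1$. The smallest loss that can be guaranteed with probability $1-e^{-d\log(dn)}$ is then $\min\{1, \log d/(np)\}$ up to universal constants, and least squares attains it.

\section{Proofs}
\label{SecProofs}

\subsection{Proof of Theorem~\ref{ThmMain}(a): Upper bound}
\label{SecUpper}

Let $\mathcal{V}$ be the set of matrices $(2Q-11^T)\diag(x)$ with $Q \in \Cplus$ and $x \in \{-1,1\}^d$. These are the matrices obtained from monotone matrices in $[0,1]^{n\times d}$ by permuting rows, permuting columns and changing the signs of columns. Let $V^*$ and $\Vhat$ be the elements of $\mathcal{V}$ given by $(x^*,Q^*)$ and $(\xls,\Qls)$, and put
\[
\Delta := \Vhat - V^*, \qquad W := Y - \E[Y] = Y - pV^*.
\]
Expanding the squares in $\fro{p^{-1}Y-\Vhat}^2 \leq \fro{p^{-1}Y-V^*}^2$ gives
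\begin{equation}
\label{EqnBasic}
p\,\fro{\Delta}^2 \leq 2\ip{W}{\Delta}.
\end{equation}
We bound the right-hand side using two lemmas, proved in Sections~\ref{SecLemRound} and~\ref{SecLemMGF}. The first rounds $\mathcal{V}$ to a finite set without bias.

\begin{lemma}
\label{LemRound}
There is a finite set $\Net \subset \R^{n\times d}$, depending only on $(n,d)$ and with $\log|\Net| \leq 6d\log(ed)$, such that for every $V \in \mathcal{V}$ some $\Net$-valued random matrix $N$ satisfies
\[
\E[N] = V \qquad\text{and}\qquad \E\fro{N-V}^2 \leq 2d\log(ed).
\]
\end{lemma}

\noindent The second concerns the deterministic function $\Lambda(M) := \log \E\, e^{\ip{W}{M}}$ on $\R^{n \times d}$.

\begin{lemma}
\label{LemMGF}
For all $U \in [-\frac12,\frac12]^{n\times d}$ and $R \in \R^{n\times d}$, we have $\Lambda(U+R) \leq 2p\,\fro{U}^2 + \fro{R}^2$.
\end{lemma}

For any fixed $M$, Markov's inequality gives $\Prob(\ip{W}{M} > \Lambda(M) + u) \leq e^{-u}$. By a union bound, with probability at least $1-e^{-t}$,
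\begin{equation}
\label{EqnEvent}
\tfrac18\ip{W}{N-V^*} \leq \Lambda\big(\tfrac18(N-V^*)\big) + 6d\log(ed) + t \qquad \text{for all } N \in \Net.
\end{equation}
Fix a realization of $Y$ for which~\eqref{EqnEvent} holds, so that $W$, $\Vhat$ and $\Delta$ are now fixed matrices. The entries of $\Delta$ lie in $[-2,2]$, so Lemma~\ref{LemMGF} applies with $U = \Delta/8$ and $R = (N-\Vhat)/8$. Multiplying~\eqref{EqnEvent} by $32$, we obtain
\[
4\ip{W}{N-V^*} \leq p\,\fro{\Delta}^2 + \tfrac12\fro{N-\Vhat}^2 + 192\,d\log(ed) + 32t \qquad \text{for all } N \in \Net.
\]
Now average this inequality over the distribution of $N$ that Lemma~\ref{LemRound} assigns to $\Vhat$. Since that distribution has mean $\Vhat$, the result is
\[
4\ip{W}{\Delta} \leq p\,\fro{\Delta}^2 + 193\,d\log(ed) + 32t.
\]
By~\eqref{EqnBasic} the left-hand side is at least $2p\fro{\Delta}^2$, and hence
\begin{equation}
\label{EqnFrob}
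p\,\fro{\Delta}^2 \leq 193\,d\log(ed) + 32t.
\end{equation}

If question $j$ is mislabeled by $\xls$, then~\eqref{R1} gives $\Vhat_{ij}V^*_{ij} \leq 0$ for every $i$, and so $|\Delta_{ij}| \geq |V^*_{ij}| = 2Q^*_{ij}-1$. Therefore $\Loss_{Q^*}(\xls,x^*) \leq \fro{\Delta}^2/(nd)$, and~\eqref{EqnUpper} follows from~\eqref{EqnFrob}. The last claim of part~(a) is the case $t = d\log(dn) \leq 2d\log(ed)$. \qed

\subsubsection{Proof of Lemma~\ref{LemRound}}
\label{SecLemRound}

First let $A \in [0,1]^{n\times d}$ be monotone, and set $A_{rs} = 0$ when $r>n$ or $s>d$. The increments
\[
g_{rs} := A_{rs} - A_{r+1,s}, \qquad h_{rs} := A_{rs} - A_{r,s+1} \qquad (r,s \geq 1)
\]
are non-negative and vanish outside $[n]\times[d]$. By telescoping,
\begin{equation}
\label{EqnMass}
\sum_{r,s} (g_{rs}+h_{rs}) = \sum_{s} A_{1s} + \sum_{r} A_{r1} \leq d+n \leq 2d.
\end{equation}

\paragraph{Step 1: Recovering $A$ from its increments.}
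For integers $a,b \geq 0$, define
\[
w(a,b) := \frac{a+1}{(a+b+1)(a+b+2)},
\]
and set $w(a,b) := 0$ if either argument is negative. We claim that
\begin{equation}
\label{EqnIdentity}
A_{ij} = \sum_{a,b \geq 0} \big( w(a,b)\, g_{i+a,j+b} + w(b,a)\, h_{i+a,j+b} \big).
\end{equation}
The sum has finitely many non-zero terms, and the coefficient of $A_{i+a,j+b}$ in it is
\[
\big[ w(a,b) + w(b,a) \big] - \big[ w(a-1,b) + w(b-1,a) \big].
\]
The first bracket equals $\frac{1}{a+b+1}$. The second equals $\frac{a+b}{(a+b)(a+b+1)} = \frac{1}{a+b+1}$ if $a+b \geq 1$, and equals $0$ if $a=b=0$. The coefficient is therefore $1$ at $(a,b) = (0,0)$ and $0$ elsewhere, which proves~\eqref{EqnIdentity}.

For $(r,s) \in [n]\times[d]$, define $n\times d$ matrices by $G^{rs}_{ij} := w(r-i,s-j)$ and $H^{rs}_{ij} := w(s-j,r-i)$. They do not depend on $A$, and~\eqref{EqnIdentity} reads
\begin{equation}
\label{EqnAtoms}
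A = \sum_{r,s} \big( g_{rs}\,G^{rs} + h_{rs}\,H^{rs} \big).
\end{equation}
Both $w(a,b)$ and $w(b,a)$ are at most $1/(a+b+2)$ for $a,b \geq 0$. Hence each $G^{rs}$ and each $H^{rs}$ has squared Frobenius norm at most
\begin{equation}
\label{EqnNorm}
\sum_{a=0}^{n-1}\sum_{b=0}^{\infty} \frac{1}{(a+b+2)^2} \leq \sum_{a=0}^{n-1}\frac{1}{a+1} \leq \log(en) \leq \log(ed).
\end{equation}

\paragraph{Step 2: Sampling.}
Let $Z$ equal $G^{rs}$ with probability $g_{rs}/(2d)$, equal $H^{rs}$ with probability $h_{rs}/(2d)$, and equal the zero matrix with the remaining probability, which is non-negative by~\eqref{EqnMass}. Let $N$ be the sum of $2d$ independent copies of $Z$. Then $\E[N] = A$ by~\eqref{EqnAtoms}, and by independence and~\eqref{EqnNorm},
\[
\E\fro{N-A}^2 = 2d\;\E\fro{Z-\E Z}^2 \leq 2d\;\E\fro{Z}^2 \leq 2d\log(ed).
\]

A general $V \in \mathcal{V}$ arises from a monotone $A$ by row and column permutations and column sign changes. These operations are linear isometries, so applying them to $N$ gives a random matrix with mean $V$ and the same variance. We may thus take $\Net$ to consist of the images, under these operations, of all sums of $2d$ matrices from the list $\{0, G^{rs}, H^{rs}\}$. Since $n \leq d$,
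\[
|\Net| \leq n!\,d!\,2^d\,(2nd+1)^{2d} \leq (2d^2)^d (3d^2)^{2d} = (18\,d^6)^d \leq (ed)^{6d},
\]
as required. \qed

\subsubsection{Proof of Lemma~\ref{LemMGF}}
\label{SecLemMGF}

We have $|Y_{ij}| \leq 1$ and $\E[Y_{ij}^2] = p$. For $|\lambda| \leq 1$, the inequality $e^u \leq 1+u+u^2$ on $[-1,1]$ gives
\[
\E\,e^{\lambda W_{ij}} \leq e^{-\lambda\E[Y_{ij}]}\big(1+\lambda\E[Y_{ij}]+p\lambda^2\big) \leq e^{p\lambda^2}.
\]
Hoeffding's lemma~\cite{Hoe63} states that $\E\,e^{\lambda(X-\E X)} \leq e^{\lambda^2/2}$ for every $\lambda \in \R$ and every random variable $X \in [-1,1]$; it applies to $X = Y_{ij}$. As the entries of $W$ are independent, these two bounds give $\Lambda(2U) \leq 4p\fro{U}^2$ and $\Lambda(2R) \leq 2\fro{R}^2$, respectively. The claim follows because $\Lambda(U+R) \leq \frac12\Lambda(2U) + \frac12\Lambda(2R)$ by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem~\ref{ThmMain}(b): Lower bound}
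\label{SecLower}

For $k \in [n]$, let $\widetilde{Q}$ equal $\frac34$ in its first $k$ rows and $\frac12$ elsewhere. Then $\widetilde{Q} \in \Cds \cap \Cplus$, and the loss is $\frac{k}{4n}$ times the fraction of mislabeled questions. Since a maximum is at least an average, we may draw $x^*$ uniformly from $\{-1,1\}^d$.

Generate $Y$ by assigning a type to each entry, independently of $x^*$ and of the other entries. An entry in the first $k$ rows is \emph{informed} with probability $p/2$ and \emph{guessed} with probability $p/2$. An entry in any other row is guessed with probability $p$. An informed entry in column $j$ equals $x^*_j$, a guessed entry is an independent fair sign, and all remaining entries are $0$. Given $x^*$, this is exactly the law of $Y$ under $\widetilde{Q}$.

Call a question \emph{hidden} if its column has no informed entry. Questions are hidden independently, each with probability $(1-p/2)^k$. Condition on the types, the guessed signs and the labels of the questions that are not hidden. This determines $Y$, and hence $\widehat{x}$, while the labels of the hidden questions remain independent fair signs. So the hidden questions are mislabeled independently, each with probability $\frac12$, and
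\[
\E\big[\Loss_{\widetilde{Q}}(\widehat{x},x^*)\big] \geq \frac{k}{8n}\Big(1-\frac p2\Big)^k \geq \frac{k}{8n}\Big(1-\frac{kp}{2}\Big).
\]
Take $k = \lfloor 1/p \rfloor$, which lies in $[n]$ by~\eqref{R2}. Then $\frac{1}{2p} \leq k \leq \frac1p$, and~\eqref{EqnLower} follows. \qed

\subsection{Proof of Corollary~\ref{CorMatrix}}
\label{SecCor}

By~\eqref{R1}, we have $2\,\big|[\Qls]_{ij}-Q^*_{ij}\big| = \big|\,|\Vhat_{ij}|-|V^*_{ij}|\,\big| \leq |\Delta_{ij}|$ for every $(i,j)$. Square, sum and apply~\eqref{EqnFrob}. \qed

\subsection{Proof of Proposition~\ref{PropSharp}}
\label{SecSharp}

Use the construction of Section~\ref{SecLower} with $k = \min\{n, \lfloor t/(2dp) \rfloor\} \geq 1$. By convexity, $2^{-p} \leq 1-p/2$ for $p \in [0,1]$. The probability that all $d$ questions are hidden and mislabeled is therefore
\[
2^{-d}(1-p/2)^{kd} \geq 2^{-d-kdp} \geq 2^{-t} > e^{-t},
\]
where we used $d \leq t/2$ and $kdp \leq t/2$. On this event the loss is $\frac{k}{4n}$. Since $\lfloor t/(2dp) \rfloor \geq t/(4dp)$, this is at least $\frac{1}{16}\min\{1,t/(ndp)\}$. \qed

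\section{Discussion}
\label{SecDiscussion}

The proof uses monotonicity only to turn the increments of a matrix into sampling probabilities. It works at a single scale because the rounding is unbiased: the inner product of the noise with the rounding error averages to zero, so no finer approximation is needed to control it. Two questions are left open.
\begin{itemize}
\item Integrating~\eqref{EqnUpper} and using~\eqref{EqnLower} places the minimax \emph{expected} loss between constant multiples of $1/(np)$ and $\log(ed)/(np)$. Proposition~\ref{PropSharp} concerns only the tail, and we do not know whether a logarithm is needed in expectation.
\item Our results concern the minimax theorem of~\cite{SBW}, and not its polynomial-time WAN and OBI-WAN estimators. It would be interesting to know whether the representation~\eqref{EqnAtoms} can help in designing or analyzing efficient procedures for the full permutation-based model.
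\end{itemize}

\begin{thebibliography}{99}

\bibitem{CGS18}
S.~Chatterjee, A.~Guntuboyina and B.~Sen.
On matrix estimation under monotonicity constraints.
\emph{Bernoulli}, 24(2), 2018. arXiv:1506.03430.

\bibitem{DS79}
A.~P. Dawid and A.~M. Skene.
Maximum likelihood estimation of observer error-rates using the EM algorithm.
\emph{Applied Statistics}, 28(1), 1979.

\bibitem{GW07}
F.~Gao and J.~A. Wellner.
Entropy estimate for high-dimensional monotonic functions.
\emph{Journal of Multivariate Analysis}, 98(9), 2007.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{HCB08}
C.~Huang, G.~H.~L. Cheang and A.~R. Barron.
Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries.
Manuscript, 2008.

\bibitem{HR16}
J.-C. H\"utter and P.~Rigollet.
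Optimal rates for total variation denoising.
In \emph{Conference on Learning Theory}, 2016. arXiv:1603.09388.

\bibitem{KOS14}
D.~R. Karger, S.~Oh and D.~Shah.
Budget-optimal task allocation for reliable crowdsourcing systems.
\emph{Operations Research}, 62(1), 2014. arXiv:1110.3564.

\bibitem{KR05}
T.~Klein and E.~Rio.
Concentration around the mean for maxima of empirical processes.
\emph{Annals of Probability}, 33(3), 2005.

\bibitem{Lec13}
G.~Lecu\'e.
Empirical risk minimization is optimal for the convex aggregation problem.
\emph{Bernoulli}, 19(5B), 2013. arXiv:1312.4349.

\bibitem{LP10}
D.~A. Levin and Y.~Peres.
P\'olya's theorem on random walks via P\'olya's urn.
\emph{American Mathematical Monthly}, 117(3), 2010.

\bibitem{MPW20}
C.~Mao, A.~Pananjady and M.~J. Wainwright.
Towards optimal estimation of bivariate isotonic matrices with unknown permutations.
\emph{Annals of Statistics}, 48(6), 2020. arXiv:1806.09544.

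\bibitem{PS22}
A.~Pananjady and R.~J. Samworth.
Isotonic regression with unknown permutations: Statistics, computation, and adaptation.
\emph{Annals of Statistics}, 50(1), 2022. arXiv:2009.02609.

\bibitem{Pis81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V, \'Ecole Polytechnique, 1981.

\bibitem{SBGW}
N.~B. Shah, S.~Balakrishnan, A.~Guntuboyina and M.~J. Wainwright.
Stochastically transitive models for pairwise comparisons: Statistical and computational issues.
\emph{IEEE Transactions on Information Theory}, 63(2), 2017. arXiv:1510.05610.

\bibitem{SBW}
N.~B. Shah, S.~Balakrishnan and M.~J. Wainwright.
A permutation-based model for crowd labeling: Optimal estimation and robustness.
\emph{IEEE Transactions on Information Theory}, 67(6), 2021. arXiv:1606.09632.

\end{thebibliography}

\end{document}
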